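# The Price of Harmless Exploration and How Far Greedy Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan, Slivkins, Vaughan and Wu (2018) showed that a linear contextual bandit algorithm need not sacrifice any user to exploration if contexts carry Gaussian perturbations of size $\rho$. On every instance, a greedy algorithm has Bayesian regret within a factor $\tilde O(1/\rho^2)$ of the optimum. We ask how far this factor can be reduced by any algorithm that users would willingly follow. For well-conditioned Gaussian priors in fixed dimension, the answer is $\tilde\Theta(1/\rho)$. The lower bound holds for every algorithm that leaves users no worse off than they would be alone. The matching algorithm is exactly incentive-compatible, whereas greedy itself needs the factor $\tilde\Omega(1/\rho^2)$. We also show that the optimal worst-case regret under incentives is $\tilde\Theta(\sqrt{T/\rho})$ for Gaussian priors. Finally, for minority regret, and for arbitrary priors in high dimension, no incentive-compatible algorithm improves on $1/\rho^2$ by more than logarithmic factors.

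## 1 Introduction

A recommendation system learns about an option by showing it to someone, and that person bears the risk. Raghavan et al. (2018) treat this risk as an externality and show that diverse data can remove it. They perturb each context vector by Gaussian noise of size $\rho$ and run the Bayesian greedy algorithm in batches of length $Y=\tilde O(1/\rho^2)$. Its Bayesian regret is at most
$$Y\cdot R^*(T/Y)+\tilde O(1/T),$$
where $R^*$ is the optimal Bayesian regret on the same instance.

Perturbations are meant to be small, so $1/\rho^2$ is a large factor. Is it the cost of protecting users, or only the cost of being greedy? We show that the cost of protecting users is the square root of this factor. The table gives the rates for fixed dimension and $T\ge1/\rho^2$, up to logarithms. The middle column is our main contribution.

| | Unconstrained | Best incentive-compatible | Greedy |
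|---|---|---|---|
| Factor over $R^*$, spherical Gaussian priors | $1$ | $1/\rho$ | $1/\rho^2$ |
| Worst-case regret, Gaussian priors | $\sqrt T$ | $\sqrt{T/\rho}$ | $\sqrt T/\rho$ |

**Additional motivation.** One argument for greedy is that users have no reason to disobey it. The algorithms with this property are called *Bayesian incentive-compatible* (BIC). A weaker requirement comes from applying the idea of a group externality to a group of one: a user should do at least as well as she would if nobody else were present. Our main lower bound needs only a cumulative form of the weaker requirement. Our algorithm satisfies the stronger one.

**Additional related work.** The perturbation model is due to Kannan et al. (2018). Bastani et al. (2021) and Kim and Oh (2024) prove logarithmic or polylogarithmic regret for greedy under diversity conditions, with constants that depend on the instance. Singhvi et al. (2026) obtain exact asymptotics in a high-dimensional Gaussian model.

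Incentivized exploration begins with Kremer et al. (2014) and Che and Hörner (2018); the latter already let background information start the learning process. We borrow the idea of hiding exploration among well-informed recommendations from these papers and Mansour et al. (2020). We borrow geometric growth of the exploration probability from Sellke and Slivkins (2023). Our weaker requirement is a Bayesian, zero-slack analogue of the conservative constraint of Wu et al. (2016).

**Our results on lower bounds.** With two actions in one dimension, every algorithm that meets the weaker requirement loses a factor $\tilde\Omega(1/\rho)$, and greedy loses $\tilde\Omega(1/\rho^2)$. Two further guarantees for greedy turn out to be optimal among all BIC algorithms. These are the bound on minority regret in Raghavan et al. (2018) and the bound for arbitrary priors in the journal version, Raghavan et al. (2023).

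**Our results on algorithms.** We construct a BIC algorithm that attains the factor $1/\rho$ for any number of actions and any distribution of mean contexts. It does not wait until the perturbations are likely to persuade users. It starts from exponentially unlikely runs in which they already have, and amplifies those runs. The algorithm needs the prior and the context distribution, and we make no claim about its running time. Its bound carries a large power of $d+\log(KT)$, so the improvement concerns the exponent of $\rho$.

**Detailed comparison with prior work.** To our knowledge, $\tilde O(1/\rho^2)$ was the best per-instance factor known for a BIC algorithm in this model, and no lower bound on this factor was known. Sellke (2023) and Kalvit et al. (2024) obtain incentive guarantees for posterior sampling once enough initial data is available. Sellke also shows that collecting this data can take time exponential in the dimension. Schiffer and Sellke (2025) collect it in polynomial time when the action set is a ball. They too amplify an exponentially weak signal, using the curvature of the ball. Our action sets are finite, so a small change in beliefs typically leaves the preferred action unchanged.

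## 2 Preliminaries

We use the model of Raghavan et al. (2018). In each round $t\le T$, a tuple of at most $K$ mean vectors in the unit ball of $\mathbb R^d$ is drawn independently from a fixed distribution. Each mean receives an independent perturbation $\varepsilon_{a,t}\sim\mathcal N(0,\rho^2I)$, where $\rho\le1/\sqrt d$. The algorithm sees the resulting contexts $X_t=(x_{a,t})_a$ and picks an action $a_t$, with context $x_t$. It observes $r_t=\theta^\top x_t+\mathcal N(0,1)$.

Except in Theorem 9, the prior is $\theta\sim\mathcal N(\bar\theta,\Sigma)$, where $\Sigma$ has extreme eigenvalues $0<\sigma_{\min}^2\le\sigma_{\max}^2\le1$. *Regret* means Bayesian regret, $\mathbb E\sum_t(\max_a\theta^\top x_{a,t}-\theta^\top x_t)$. Its infimum over all algorithms is $R^*(T)$. We assume $T\ge2$.

Let $x(v,X)$ be the context in $X$ that maximizes $v^\top x$, with ties broken by index. Put
$$w(v)=\mathbb E_X\,x(v,X),\qquad H(v)=v^\top w(v).$$
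The function $H$ is convex. A user served alone can expect at best the reward $H(\bar\theta)$.

**Definition 1.** An algorithm is *BIC* if, in every round, $a_t$ almost surely maximizes $\mathbb E[\theta\mid X_t,a_t]^\top x_{a,t}$ over $a$. It is *harmless* if $\sum_{t\le n}\mathbb E[\theta^\top x_t]\ge nH(\bar\theta)$ for all $n\le T$.

Every BIC algorithm is harmless, because a user could always switch to $x(\bar\theta,X_t)$.

**Signals.** A *signal* $S_t$ is a function of the past and of the algorithm's randomness, chosen before $X_t$ arrives. By the tower rule, playing $x(\mathbb E[\theta\mid S_t],X_t)$ is BIC. Batched Bayesian greedy is the case where $S_t$ is the history of all completed batches.

**Posteriors.** Suppose $\theta=m+V^{1/2}z$ with $z\sim\mathcal N(0,I)$. Under any algorithm, the posterior of $z$ after $t$ rounds is $\mathcal N(\hat z_t,(I+Z_t)^{-1})$, where $Z_t=\sum_{i\le t}V^{1/2}x_ix_i^\top V^{1/2}$. Given the past, $X_t$ and $a_t$, the increment $\hat z_t-\hat z_{t-1}$ is a centered Gaussian, and
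$$\mathbb E\big[\|\hat z_t-\hat z_{t-1}\|^2\mid\text{past},X_t,a_t\big]\le x_t^\top Vx_t.\tag{1}$$

In all lower bounds on the factor, $\rho$ is below a sufficiently small absolute constant.

## 3 The Price of Harmless Exploration

### 3.1 Risky-Action Instance

**Definition 2.** The *risky-action instance* with scale $\sigma\le1/10$ has $d=1$, two actions with mean contexts $0$ and $1$ in every round, and $\theta\sim\mathcal N(-\sigma,\sigma^2)$.

Write $\theta=\sigma(z-1)$. Let $x_t^-\le x_t^+$ be the two contexts, let $\Delta_t=x_t^+-x_t^-$, and let $\bar\Delta=\mathbb E\Delta_t\in[1,2]$. The prior favors $x_t^-$. This context reveals little, since
$$(x_t^-)^2\le\varepsilon_{1,t}^2+\varepsilon_{2,t}^2.\tag{2}$$
We will use the values $\mathbb E(z-1)_+>0.08$ and $\mathbb E(z-1)_+^2<0.08$.

### 3.2 Performance of Unconstrained and Greedy Algorithms

**Lemma 3.** On the risky-action instance, $R^*(T)=O(\sigma^{-1}\log^2T)$.

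*Proof.* Let $\ell=8\log T$ and $N_t=\sum_{i\le t}(x_i^+)^2$. Play $x_t^+$ until $\sum_{i\le t}x_i^+r_i<-\sqrt{\ell N_t}$, and play $x^-_t$ afterwards.

Condition on $\theta$ and the contexts. With probability at least $1-2T^{-3}$, the sum stays within $\sqrt{\ell N_t}$ of $\theta N_t$ throughout. The complementary event contributes $O(1)$ to the regret.

On the good event, if $\theta\ge0$ the algorithm never switches and has no regret. If $\theta<0$, it plays $x_t^+$ only while $N_{t-1}\le4\ell/\theta^2$. Since $\Pr[x_t^+\ge1]\ge1/2$, the expected cost is at most $\bar\Delta|\theta|\min\{T,\,2+8\ell/\theta^2\}$. Integrating against the prior, whose density is at most $1/\sigma$, gives the claim. ∎

**Theorem 4.** Let $T\ge1/\rho^2$ and $\sigma^2=1/(100\rho^2T)$. On the risky-action instance, Bayesian greedy with any batch length has regret $\Omega(\sqrt T/\rho)$. This exceeds $R^*(T)$ by a factor $\Omega(1/(\rho^2\log^2T))$.

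*Proof.* Couple greedy with the algorithm that always plays $x_t^-$. For the latter, (1) and (2) give $\mathbb E\hat z_T^2\le2\sigma^2\rho^2T=0.02$. By Doob's inequality, its posterior mean $\hat z_t$ ever reaches $1$ with probability at most $0.02$. Outside this event the two algorithms agree. By Cauchy–Schwarz, greedy's regret in each round is at least
$$\sigma\Big(\bar\Delta\,\mathbb E(z-1)_+-\sqrt{0.02\,\mathbb E\Delta_t^2\;\mathbb E(z-1)_+^2}\Big)\ge0.03\,\sigma.$$
Sum over rounds and apply Lemma 3. ∎

### 3.3 An Impossibility Result

A harmless algorithm may spend the gains from what it has learned on further exploration. Its knowledge can therefore grow exponentially. We show that this growth starts from a quantity of size $e^{-\Omega(1/\rho)}$, and that each doubling takes $\Omega(1/\sigma^2)$ rounds.

**Theorem 5.** Let $T\ge1/\rho$ and $\sigma^2=1/(100\rho T)$. On the risky-action instance, every harmless algorithm has regret $\Omega(\sqrt{T/\rho})$. This exceeds $R^*(T)$ by a factor $\Omega(1/(\rho\log^2T))$.

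*Proof.* Let $u_t=x_t-x_t^-\in\{0,\Delta_t\}$. The expected reward in round $t$ is
$$H(\bar\theta)+\sigma\,\mathbb E[(\hat z_{t-1}-1)u_t].\tag{3}$$
Define $F(v)=(v-\frac14)_+^2$ and $\Phi_t=\mathbb EF(\hat z_t)$. Note that $F(v)\ge(v-\frac12)_+$.

*Exploration is limited by the potential.* We have
$$\tfrac12u_t\le(1-\hat z_{t-1})u_t+F(\hat z_{t-1})\Delta_t.$$
By (3) and harmlessness, the first terms on the right have nonpositive total expectation over $t\le n$. As $\Delta_t$ is independent of the past,
$$\sum_{t\le n}\mathbb Eu_t\le4\sum_{t<n}\Phi_t.\tag{4}$$

*The potential is limited by exploration.* Let $g\sim\mathcal N(0,1)$ and $P_af(v)=\mathbb Ef(v+\sqrt a\,g)$. If $f$ is convex with a $2$-Lipschitz derivative, then so is $P_af$, and $0\le P_{a+b}f-P_af\le b$.

Fix $n\le T$. Set $F_n=F$ and $F_{t-1}=\mathbb E_{X_t}P_{2\sigma^2(x_t^-)^2}F_t$. By (1), the increment of $\hat z_t$ has conditional variance at most $2\sigma^2(x_t^-)^2+2\sigma^2u_t^2$. Hence
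$$\mathbb EF_t(\hat z_t)\le\mathbb EF_{t-1}(\hat z_{t-1})+2\sigma^2\,\mathbb Eu_t^2.$$
Summing, and writing $W=2\sigma^2\sum_{t\le T}(x_t^-)^2$, we get
$$\Phi_n\le\mathbb EF(\sqrt W g)+2\sigma^2\sum_{t\le n}\mathbb Eu_t^2.\tag{5}$$

*The first term is exponentially small.* We have $F(v)\le e^{(v-1/4)/\rho}$. Using (2),
$$\mathbb EF(\sqrt Wg)\le e^{-1/(4\rho)}\,\mathbb Ee^{W/(2\rho^2)}\le e^{-1/(4\rho)}(1-2\sigma^2)^{-T}\le e^{-0.21/\rho}.$$

*Conclusion.* For small $\rho$,
$$\mathbb Eu_t^2\le2\,\mathbb Eu_t+\mathbb E[\Delta_t^2;\Delta_t>2]\le2\,\mathbb Eu_t+e^{-1/\rho}.$$
So (4) and (5) give $\Phi_n\le2e^{-0.21/\rho}+16\sigma^2\sum_{t<n}\Phi_t$. By Gronwall's inequality, $\Phi_n\le2e^{-0.05/\rho}$ for all $n\le T$.

By (3), the regret in round $t$ is at least $\sigma\bar\Delta\,(\mathbb E(z-1)_+-\Phi_{t-1})\ge0.07\sigma$. Sum over rounds and apply Lemma 3. ∎

## 4 Incentive-Compatible Algorithms with Perturbed Contexts

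### 4.1 Main Results

Let $L=\lceil C_0(d+\log(KT))\rceil$ for a sufficiently large absolute constant $C_0$.

**Theorem 6.** For every instance with a Gaussian prior:

(a) There is a BIC algorithm with regret at most
$$O\Big(L^{16}\,\frac{\sigma_{\max}}{\sigma_{\min}}\Big)\cdot\frac1\rho\,R^*(\lceil\rho T\rceil)+O(L/T).$$

(b) There is a BIC algorithm with regret $O(L^{14}\sqrt{T/\rho})$.

Part (a) has the form of the guarantee for greedy, with $1/\rho$ in place of $Y$. Part (b) does not depend on the conditioning of the prior. Theorem 5 matches both parts.

**Corollary 7.** Fix $d$ and $K\ge2$, and let $T\ge1/\rho$. Consider instances with dimension at most $d$ and at most $K$ actions. Among BIC algorithms, and also among harmless ones, the best factor over $R^*(T)$ for spherical Gaussian priors is $\tilde\Theta(1/\rho)$, allowing an additive $\tilde O(1/T)$. The best worst-case regret over Gaussian priors is $\tilde\Theta(\sqrt{T/\rho})$.

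The improvement does not extend to the other guarantees for greedy. Suppose each user independently belongs to a minority with its own context distribution. *Minority regret* is the regret incurred in minority rounds. Raghavan et al. (2018) show that greedy is within a factor $\tilde O(1/\rho^2)$ of any algorithm in this measure too.

**Theorem 8.** For every $T\ge1/\rho^2$ there is an instance with $d=K=2$ and a spherical Gaussian prior on which every harmless algorithm has minority regret $\Omega(\rho\sqrt T)$. This exceeds the minority regret of another algorithm, run on the full population, by a factor $\Omega(1/(\rho^2\log T))$.

Raghavan et al. (2023) prove the factor $\mathrm{polylog}(d,T)/\rho^2$ for total regret under arbitrary priors.

**Theorem 9.** For every $T\ge1/\rho^2$ there is an instance with $d,K\le1/\rho^2$ and a finitely supported prior on which every BIC algorithm has regret $\Omega(\sqrt T/(\rho\log T))$. This exceeds $R^*(T)$ by a factor $\Omega(1/(\rho^2\log^4T))$.

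All these lower bounds grow polynomially in $T$, so additive terms of order $\mathrm{poly}(1/\rho,\log T)$ cannot absorb them.

### 4.2 Key Techniques

It helps to view the possible runs of a randomized algorithm as a population. A user who receives a signal does not know which run she is in. Suppose the current regret per round is $\delta$. Informed runs can then give cover to a smaller mass of uninformed runs that send random signals. After about $1/\delta^2$ rounds, those runs are informed too.

The process needs a seed. Let the prior have scale $\sigma$. After $n$ rounds without exploration, the posterior mean has moved by order $\sigma$ with probability about $\exp(-1/(n\rho^2\sigma^2))$. Waiting and then amplifying takes roughly
$$n+\frac1{\delta^2}\cdot\frac1{n\rho^2\sigma^2}$$
rounds. The best choice of $n$ gives $1/(\rho\sigma\delta)$.

The main difficulty is that users respond to the pooled signal. With many actions, they may not choose the actions that the informed runs learned about. Each generation could then learn something less useful than the last, and there may be about $1/\rho$ generations. We prevent this decay with a potential, the value of a signal minus a quadratic charge for its precision. The users' response and the learning of the next generation are both ascent steps for this potential, in the manner of the Blahut–Arimoto iteration.

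## 5 Analysis: Amplifying Rare Runs

We prove Theorem 6. Put $\eta=(LT)^{-10}$. For large $C_0$, each quantity of the form $(LT)^{O(1)}e^{-L/8}$ below is at most $\eta$. For $M=\max_a\|x_{a,t}\|$ and $y\sim\mathcal N(0,I_d)$, Gaussian concentration gives
$$\mathbb EM^4,\ \mathbb E\|y\|^4\le L^2,\qquad\Pr[M^2>L],\ \Pr[\|y\|^2>L]\le e^{-L/4}.\tag{6}$$
In particular $\|w(v)\|\le\sqrt L$. Since $w(v')$ is optimal for $v'$,
$$0\le H(v)-v^\top w(v')\le2\sqrt L\,\|v-v'\|.\tag{7}$$

The algorithm works in stages. Let $\mathcal N(m,V)$ be the posterior at the start of a stage, and write $\theta=m+V^{1/2}z$. Define
$$G(z)=H(\theta)-\theta^\top w(m),\qquad\delta=\mathbb EG(z),\qquad s=\|V\|^{1/2},$$
$$\iota=\mathbb E\min\{1,\ x(m,X)^\top V\,x(m,X)\}.$$
Thus $\delta$ is the regret of one greedy round, and $\iota$ measures what that round reveals. By (7), $0\le G(z)\le2\sqrt L\,s\|z\|$, so $\delta\le Ls\le L$. By Lemma 14 in the appendix,
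$$\iota=\Omega(\rho^2s^2/L).\tag{8}$$
Stages are run only when $\delta\ge T^{-2}$. Then (6) gives, for the ball $\mathcal B=\{\|z\|^2\le L\}$,
$$\mathbb E[G(z);\mathcal B]\ge\delta/2.\tag{9}$$

### 5.1 What Every Algorithm Must Pay

**Lemma 10.** Suppose $\delta\ge T^{-2}$ and $T'\le T$. Under the prior $\mathcal N(m,V)$, every algorithm has regret $\Omega(L^{-3/2})\min\{\delta T',\delta/\iota,1/s\}$ over $T'$ rounds.

*Proof.* For $x\in X$, let $q(x,X)=\mathbb E_z[\max_a\theta^\top x_a-\theta^\top x;\ \mathcal B]$. Write $x^g=x(m,X)$. Since $\mathcal B$ is symmetric, $x^g$ minimizes $q(\cdot,X)$. By (9), $\mathbb E_Xq(x^g,X)\ge\delta/2$. Also, because $m^\top(x^g-x)\ge0$,
$$q(x,X)\ge\mathbb E\big[(z^\top V^{1/2}(x^g-x))_+;\mathcal B\big]\ge\tfrac14\|V^{1/2}(x-x^g)\|.\tag{10}$$

Let $\tau$ be the first $t$ with $\operatorname{tr}Z_t>1/L$ or $\|\hat z_t\|>2/\sqrt L$. For $t<\tau$, the ratio of posterior to prior density on $\mathcal B$ is at least
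$$\exp\Big(\tfrac12\|z\|^2-\tfrac12\big(1+\tfrac1L\big)\big(\|z\|+\tfrac2{\sqrt L}\big)^2\Big)\ge e^{-3}.$$
Put $n=\min\{T',\lceil1/(16L\iota)\rceil\}$. The regret is then at least $e^{-3}\,\mathbb E\sum_{t\le\tau\wedge n}q(x_t,X_t)$. If $\Pr[\tau\ge n]\ge1/2$, this is $\Omega(n\delta)$ and we are done.

Otherwise, stop $\hat z_t$ just before the observation that takes $\operatorname{tr}Z_t$ above $1/L$. This is allowed because $x_t$ is known before $r_t$. By (1) and Doob's inequality, the stopped martingale ever exceeds $2/\sqrt L$ in norm with probability at most $1/4$. So $\operatorname{tr}Z_{\tau'}>1/L$ with probability at least $1/4$, where $\tau'=\tau\wedge(n-1)$. Therefore
$$\frac1{4L}\le\mathbb E\sum_{t\le\tau'}\min\{1,x_t^\top Vx_t\}\le2(n-1)\iota+4s\sqrt L\;\mathbb E\sum_{t\le\tau'}\|V^{1/2}(x_t-x_t^g)\|+Te^{-L/4}.$$
The first term on the right is at most $1/(8L)$. So the last sum has expectation $\Omega(L^{-3/2}/s)$, and (10) completes the proof. ∎

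### 5.2 Turning Exploration into a Signal

Set
$$\alpha=1/L,\qquad\beta=1-3/L,\qquad\kappa=\delta/L,\qquad N=\lceil L^6/\kappa^2\rceil.$$
A *rule* is a measurable map $f:\mathbb R^d\to\mathbb R^d$. Following it on input $y$ means playing $x(f(y),X)$. Each $d\times d$ matrix $A$ gives a rule $f_A(y)=m+V^{1/2}Ay$. With $y\sim\mathcal N(0,I)$, define
$$\Psi(A)=\mathbb EH(f_A(y))-H(m)-\kappa\|A\|_F^2,$$
$$Q_f(A)=\mathbb E\big[f_A(y)^\top w(f(y))\big]-H(m)-\kappa\|A\|_F^2.$$
By (7),
$$0\le\Psi(A)-Q_f(A)\le2\sqrt L\;\mathbb E\|f(y)-f_A(y)\|.\tag{11}$$
The function $Q_f$ is a concave quadratic:
$$Q_f(A)=c_f+\langle D_f,A\rangle-\kappa\|A\|_F^2,\qquad c_f\le0,\quad D_f=\mathbb E\big[V^{1/2}w(f(y))\,y^\top\big].$$
Let $A_f$ maximize $Q_f$ subject to the operator norm bound $\|A\|\le\beta$. It is obtained by clipping the singular values of $D_f/(2\kappa)$ at $\beta$. Hence $(1+\alpha)A_f=D_f\Gamma$ for some matrix $\Gamma$ with $\|\Gamma\|\le1/\kappa$.

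**Lemma 11.** Suppose a run follows $f$ for $N$ rounds, on independent inputs $y_i\sim\mathcal N(0,I)$.

(a) It can compute a vector $y^+\sim\mathcal N(0,I)$ with $\mathbb E[z\mid y^+]=B_fy^+$, where $\|B_f-(1+\alpha)A_f\|_F\le\eta$.

(b) If $Q_f(A_f)\ge\kappa$, then $\sum_{i\le N}x_i^\top Vx_i\ge1$ with probability at least $1/2$.

*Proof.* The design $(y_i,X_i)_{i\le N}$ determines the actions and is independent of $z$ and the reward noise. Let $I_i$ indicate that $\|y_i\|^2\le L$ and $\|x_i\|^2\le L$. Put
$$U=\frac1N\sum_iI_i\,\Gamma^\top y_i\,(r_i-m^\top x_i),\qquad\hat B=\frac1N\sum_iI_i\,V^{1/2}x_iy_i^\top\Gamma.$$
Given the design, $U$ equals $\hat B^\top z$ plus independent centered Gaussian noise with covariance $S\preceq\frac L{N\kappa^2}I\preceq L^{-5}I$.

Without the indicators, $\hat B$ would have mean $D_f\Gamma$. By (6), they shift the mean by at most $\eta/2$ in Frobenius norm. The summands are independent and have Frobenius norm at most $L/\kappa$. By McDiarmid's inequality, $\|\hat B-\mathbb E\hat B\|_F\le(1+\sqrt L)L^{-2}$ with probability at least $1-e^{-L/2}$. The same probability bound therefore holds for
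$$\mathcal E=\{\|\hat B-(1+\alpha)A_f\|_F\le1/L\}.$$

On $\mathcal E$ we have $\|\hat B\|\le1-1/L$, and so $\hat B^\top\hat B+S\preceq I$. There, let $y^+=U+\mathcal N(0,\,I-\hat B^\top\hat B-S)$. Outside $\mathcal E$, let $y^+$ be a fresh standard Gaussian.

Given any design, $(z,y^+)$ is jointly Gaussian, $y^+$ is standard, and the cross-covariance is $\hat B\mathbf 1_{\mathcal E}$. In particular, $y^+$ is independent of the design. So (a) holds with $B_f=\mathbb E[\hat B\mathbf 1_{\mathcal E}]$, which is within $(L/\kappa)e^{-L/2}\le\eta/2$ of $\mathbb E\hat B$.

For (b), suppose $\|A_f\|_F<\beta$. Then nothing was clipped, and $Q_f(A_f)=c_f+\kappa\|A_f\|_F^2<\kappa$, a contradiction. So $\|A_f\|_F\ge\beta$, and on $\mathcal E$,
$$\frac14\le\|\hat B\|_F^2\le\frac L{N\kappa^2}\sum_ix_i^\top Vx_i.$$
Since $N\kappa^2\ge L^6$, the claim follows. ∎

### 5.3 The Algorithm

The algorithm has one parameter $\sigma_0>0$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\sigma_0^2$. Let $\sigma_<^2$ be the largest remaining eigenvalue, or $0$ if there is none. With $c_1$ from Lemma 14, put
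$$b(n)=\tfrac12\min\{1,\ c_1n\rho^2\sigma_0^2/L\}.$$

At the start, the run privately draws a role. For each $t\le T$, it is a *reserve for round $t$* with probability $T^{-3}$. Otherwise it is *regular*. Reserves are described in Section 5.4.

Let $h$ be the history of a regular run before a stage. Call $h$ *typical* if all contexts played so far have squared norm at most $L$, and $\|\Sigma^{-1/2}(m-\bar\theta)\|^2\le L$. The run *halts* if any of the following holds:

1. $\delta\le T^{-2}+L^2\sigma_<$;
2. $h$ is not typical;
3. $L^2$ stages have been completed.

To *idle* is to send the signal $h$ and play $x(m,X_t)$. A halted run idles forever. Otherwise the run executes the shorter of the following two stages, cut off at time $T$. Both lengths are determined by $h$.

**Passive stage.** Idle for $\lceil1/\iota\rceil$ rounds.

**Active stage.** Put
$$n_0=L+\lceil1/(\rho\sigma_0\delta)\rceil,\qquad P_0=0,\qquad P_k=e^{-L^2/b(n_0)}(1+\alpha)^{k-1}\quad(k\ge1).$$
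Let $k^*$ be the first index with $P_{k^*}\ge1/2$. The run privately joins *cohort* $k\le k^*$ with probability $p_k=P_k-P_{k-1}$, and otherwise joins none. It idles for $n_0$ rounds. Then come $k^*$ *generations* of $N$ rounds each. In generation $k$:

- Cohort $k$ draws a fresh $y\sim\mathcal N(0,I)$ in each round, sends $(h,y)$, and follows the rule $f_k$. At the end it computes $y^+$ by Lemma 11.
- Earlier cohorts send $(h,y^+)$ and follow $f_k$ on their stored $y^+$.
- All other runs idle.

For $k\ge2$, the rule is
$$f_k=f_{A_k},\qquad A_k=\frac1{P_k}\sum_{j<k}p_jB_{f_j}.$$
In generation 1, a run that draws $\|y\|^2>L$ idles instead, so $f_1(y)=m$ there. For $\|y\|^2\le L$,
$$f_1(y)=\tfrac12\big(m+\bar\theta+\Sigma^{1/2}\zeta(h,y)\big),\qquad\zeta(h,y)=\Pi\,\Sigma^{-1/2}\big(m-\bar\theta+2\beta V^{1/2}y\big).$$

We have $k^*=O(L^3/b(n_0))$ and $1/b(n_0)=O(1+L\delta/(\rho\sigma_0))$. So an active stage has length
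$$n_0+Nk^*=O(L^{12})\Big(\frac1{\delta^2}+\frac1{\rho\sigma_0\delta}\Big).\tag{12}$$

### 5.4 Incentives

The behavior of regular runs is now fully specified, without reference to the reserves. The reserves serve to make generation 1 credible.

**Lemma 12.** The reserves can act so that the algorithm is BIC. They contribute $O(L/T)$ to the regret.

*Proof.* We show that every action is a best response to the posterior mean given its signal.

*Idle rounds.* Given $h$, whether a regular run idles is independent of $\theta$. So the signal $h$ has posterior mean $m$.

*Generations $k\ge2$.* Given $h$, the vector sent is standard Gaussian in each of the cohorts $1,\dots,k$. So cohort $j$ has posterior weight $p_j/P_k$. Cohort $k$ contributes mean zero, and Lemma 11(a) gives $\mathbb E[z\mid h,y]=A_ky$.

*Generation 1.* Fix a round $t$. Let $\nu_t$ be the sub-probability law of the generation-1 signals $(h,y)$ sent by regular runs in round $t$. Suppose $\nu_t\ne0$. Each such $h$ has $n_0\le t-1$. Hence $t-1\ge L$ and $p_1\le e^{-L^2/b}$, where $b=b(t-1)$.

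Typicality and $V\preceq\Sigma$ give $\|\zeta(h,y)\|\le3\sqrt L$. Typicality also gives $\Sigma^{-1/2}V\Sigma^{-1/2}\succeq I/(1+TL)$. Let $d'=\operatorname{rank}\Pi$. The image of $\nu_t$ under $\zeta$ therefore has a density $g_1$ on the range of $\Pi$, supported on the ball of radius $3\sqrt L$, with
$$g_1\le e^{-L^2/b}\,(2\pi)^{-d'/2}(1+TL)^{d/2}.$$

A reserve for round $t$ sends "reserve" and plays $x(\bar\theta,X)$ in all other rounds. Its contexts before round $t$ are independent of $\theta$. By Lemma 14, with probability at least $1/2$ their Gram matrix is at least $\lambda I$, where $\lambda=c_1(t-1)\rho^2/L$. If this fails, or if $\nu_t=0$, it sends "reserve" in round $t$ too. This signal has posterior mean $\bar\theta$.

Otherwise, least squares gives $\Pi\Sigma^{-1/2}(\theta-\bar\theta)$ plus independent Gaussian noise with covariance at most $\Pi/(\lambda\sigma_0^2)\preceq(1/b-1)\Pi$. The reserve adds noise to make this covariance exactly $(1/b-1)\Pi$, and multiplies the result by $b$. It obtains
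$$\zeta'\sim\mathcal N(0,b\Pi),\qquad\mathbb E[\theta\mid\zeta']=\bar\theta+\Sigma^{1/2}\zeta'.$$
On the ball of radius $3\sqrt L$, the sub-probability density $g_2$ of $\zeta'$ satisfies
$$g_2\ge\tfrac12T^{-3}(2\pi)^{-d'/2}e^{-9L/(2b)}\ge g_1.$$

With probability $g_1(\zeta')/g_2(\zeta')$, the reserve draws a pair $(h,y)$ from $\nu_t$ conditioned on $\zeta(h,y)=\zeta'$. It sends that pair and follows the corresponding rule $f_1$. Otherwise it sends ("reserve", $\zeta'$) and best responds to $\bar\theta+\Sigma^{1/2}\zeta'$.

The pairs sent by reserves have law exactly $\nu_t$. So a generation-1 pair is equally likely to come from a regular run, where the mean of $\theta$ is $m$, or from a reserve, where it is $\bar\theta+\Sigma^{1/2}\zeta(h,y)$. Its posterior mean is $f_1(y)$, as required.

*Regret.* A reserve always best responds to a vector at expected distance $O(\sqrt L)$ from $\theta$. By (7), it loses $O(L)$ per round. Reserves have total probability $T^{-2}$. ∎

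### 5.5 Signals Do Not Decay

**Lemma 13.** In an active stage, $Q_{f_k}(A_{f_k})\ge\kappa$ for all $k\le\min\{k^*,T\}$.

*Proof.* Let $\bar A_0=\beta I$ and $\bar A_k=\sum_{j\le k}p_jA_{f_j}/P_k$. All these matrices have operator norm at most $\beta$. Put $\epsilon_k=2\sqrt L\;\mathbb E\|f_k(y)-f_{\bar A_{k-1}}(y)\|$.

By optimality, $Q_{f_k}(A_{f_k})\ge Q_{f_k}(\bar A_{k-1})$. The matrix $\bar A_k$ is a convex combination of these two arguments. So concavity and (11) give
$$\Psi(\bar A_k)\ge Q_{f_k}(\bar A_k)\ge Q_{f_k}(\bar A_{k-1})\ge\Psi(\bar A_{k-1})-\epsilon_k.$$
By induction, $Q_{f_k}(A_{f_k})\ge\Psi(\beta I)-\sum_{j\le k}\epsilon_j$.

On $\mathcal B$, the density of $\beta y$ is at least $e^{-4}$ times that of $y$. Since $G\ge0$, (9) yields
$$\Psi(\beta I)=\mathbb EG(\beta y)-\kappa\beta^2d\ge e^{-4}\delta/2-\delta/C_0\ge\delta/200.$$

For $\|y\|^2\le L$,
$$f_{\beta I}(y)-f_1(y)=\tfrac12(I-\Pi)\big(m-\bar\theta+2\beta V^{1/2}y\big),$$
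which has norm at most $2\sqrt L\,\sigma_<$. As the run has not halted, $\epsilon_1\le4\delta/L+2\sqrt L\,\eta$.

For $k\ge2$ we have $P_k=(1+\alpha)P_{k-1}$. Lemma 11(a) then gives $\|A_k-\bar A_{k-1}\|_F\le\eta$, so $\epsilon_k\le2\sqrt L\,\eta$. Altogether,
$$Q_{f_k}(A_{f_k})\ge\delta/200-4\delta/L-2T\sqrt L\,\eta\ge\kappa.\qquad∎$$

### 5.6 Finishing the Proof of Theorem 6

By Lemma 12, it remains to bound the regret of a regular run.

**Halting.** By Jensen's inequality, the posterior mean $m$ at any fixed time satisfies $\mathbb E\exp(\|\Sigma^{-1/2}(m-\bar\theta)\|^2/3)\le3^{d/2}$. With (6) and a union bound, an atypical history ever occurs with probability at most $\eta$.

For a completed stage, let $\xi=\min\{1,\sum_tx_t^\top Vx_t\}$, where the sum is over its rounds. Then $\mathbb E[\xi\mid h]\ge1/4$. For an active stage, this follows from Lemmas 11(b) and 13, since the run joins a cohort with probability at least $1/2$. For a passive stage, $\mathbb E[\xi\mid h]\ge1-(1-\iota)^{\lceil1/\iota\rceil}\ge1-1/e$. In both cases $\mathbb E[e^{-\xi}\mid h]\le e^{-1/8}$.

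A stage raises $\log\det V^{-1}$ by at least $\log(1+\xi)\ge\xi/2$. On a typical history, the total increase is at most $d\log(1+TL)\le L^2/32$. So $L^2$ stages end in a typical history with probability at most $e^{L^2/16-L^2/8}\le\eta$.

Since $\delta\le L$ always, the regret after halting is at most
$$1/T+L^2T\sigma_<+2TL\eta.\tag{13}$$

**Cost of a stage.** Condition on $h$. Outside generation 1, the run best responds to a signal that includes $h$. By convexity of $H$, its regret is at most $\delta$ per round. In generation 1, cohort 1 adds at most $O(L)p_1\le\delta$. By (12), the stage costs at most
$$O(L^{12})\min\Big\{\delta T,\ \frac\delta\iota,\ \frac1\delta+\frac1{\rho\sigma_0}\Big\}.\tag{14}$$

**Part (a).** Take $\sigma_0=\sigma_{\min}$, so that $\sigma_<=0$, and let $T'=\lceil\rho T\rceil$. By (8),
$$\min\{\delta/\iota,\,1/\delta\}\le\iota^{-1/2}=O\big(\sqrt L/(\rho s)\big).$$
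Also $s\le\sigma_{\max}$. So (14) is at most
$$O(L^{12.5})\,\frac{\sigma_{\max}}{\rho\,\sigma_{\min}}\,\min\{\delta T',\ \delta/\iota,\ 1/s\}.$$

Run any competing algorithm for $T'$ rounds with the same $\theta$ and with fresh contexts and noise. Given our history before stage $j$, it faces the prior $\mathcal N(m,V)$. By Lemma 10,
$$\mathbb E\big[\mathbf 1\{\text{stage }j\text{ is run}\}\min\{\delta T',\delta/\iota,1/s\}\big]=O(L^{1.5})\,R^*(T').$$
Sum over $j\le L^2$ and add (13).

**Part (b).** Take $\sigma_0=(\rho T)^{-1/2}$. Since $\min\{\delta T,1/\delta\}\le\sqrt T$, each of the at most $L^2$ stages costs $O(L^{12}\sqrt{T/\rho})$. Since $\sigma_<\le\sigma_0$, the quantity (13) is $O(L^2\sqrt{T/\rho})$. ∎

## 6 Analysis: Where Greedy Cannot Be Improved

In this section, $c>0$ is a sufficiently small absolute constant, and $e_i$ is the $i$th standard basis vector.

### 6.1 Proof of Theorem 8

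Let $\sigma^2=c/(\rho^2T)$ and $\theta\sim\mathcal N\big((0,-\sigma/\sqrt\rho),\ \sigma^2I\big)$. A user is in the minority with probability $\rho^2$. Action 1 always has mean context $0$. Action 2 has mean context $e_1$ for the minority. For the majority it has mean context $(e_2\pm e_1)/\sqrt2$, with a uniform sign.

Let $u_t=x_{2,t}-x_{1,t}$, and let $I_t$ indicate that action 2 is played.

*Harmless algorithms.* Always playing action 1 has expected reward $0\le H(\bar\theta)$. So harmlessness gives $\sum_t\mathbb E[I_t\theta^\top u_t]\ge0$, and hence
$$\sigma\sum_t\mathbb EI_t\le T\,\mathbb E(\theta^\top u_1+\sigma)_+.$$
In a minority round, the positive part has mean $O(\sigma)$. In a majority round, $\theta^\top u_1/\sigma$ equals $-1/\sqrt{2\rho}$ plus a variable with bounded fifth absolute moment, so the mean is $O(\sigma\rho^2)$. Thus $\sum_t\mathbb EI_t=O(\rho^2T)$, and therefore $\sum_t\mathbb E\|x_t\|^2=O(\rho^2T)$.

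By (1), $\mathbb E\|\hat z_t\|^2=O(c)$ for all $t$. Let $\hat\theta$ be the current posterior mean. The regret in a minority round is at least
$$\mathbb E(\theta^\top u_t)_+-\mathbb E(\hat\theta^\top u_t)_+\ge\sigma/\sqrt{2\pi}-O\big(\sigma(\sqrt c+\sqrt\rho)\big)\ge\sigma/4.$$
The minority regret is therefore at least $\rho^2T\sigma/4=c/(4\sigma)=\Omega(\rho\sqrt T)$.

*The competitor.* Play action 2 in all majority rounds. In minority rounds, act greedily on the majority data. This design is independent of $\theta$. By standard concentration, the least eigenvalue $\lambda_t$ of its Gram matrix before round $t$ is $\Omega(t)$, except with probability $O(e^{-\Omega(t)})$.

Condition on the design and on $u_t$. Then $\theta^\top u_t$ and its posterior mean are Gaussians with the same expectation. Their standard deviations differ by at most $\sigma\|u_t\|/(1+\sigma^2\lambda_t)$. The regret of a minority round is the difference between their expected positive parts, so it obeys the same bound. Summing gives minority regret $O(\rho^2\sigma^{-1}\log T)$. ∎

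### 6.2 Proof of Theorem 9

We use actions that are informative but dominated, a device familiar from Russo and Van Roy (2018). Choose $n=2^k\in(\frac1{4\rho^2},\frac1{2\rho^2}]$, and set $d=n+k+1$ and $\sigma^2=c/(\rho^2k^2T)$. The prior is uniform on
$$\theta^j=\sigma\,(e_j,\ \mathrm{bin}(j),\ -3),\qquad j\in[n],$$
where $\mathrm{bin}:[n]\to\{0,1\}^k$ is a bijection. There are $n$ *lotteries* with mean contexts $e_1,\dots,e_n$, and $k$ *probes* with mean contexts $(e_{n+l}+e_d)/2$ for $l\in[k]$. Before perturbation, lottery $i$ pays $\sigma\mathbf 1\{i=j\}$. A probe pays $-\sigma$ or $-3\sigma/2$, according to one bit of $j$.

*BIC algorithms.* Call a round *tame* if $|\varepsilon_{a,t}^\top\theta^j|<\sigma/2$ for all $a$ and $j$. A round is tame with probability at least $1-\rho^2$. In a tame round, every probe is strictly worse than every lottery for every $j$. So a BIC algorithm almost surely plays a lottery.

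Let $\mathbb P_j$ be the law of the run under $\theta^j$, and put $\theta^0=\sigma(0,0,-3)$. These laws have the same null sets, so tame rounds have no probes under $\mathbb P_0$ either. Hence
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)=\tfrac12\sum_t\mathbb E_0\big((\theta^j-\theta^0)^\top x_t\big)^2\le\sigma^2\sum_t\big(\mathbb P_0[a_t=j]+O(\rho^2k^2)\big).$$
The average over $j$ is $O(c)$. By Pinsker's inequality, the winning lottery is played with probability at most $1/n+1/4$ in each round. Perturbations add $O(\sigma\rho k)$ to the expected reward, while the best action has expected reward at least $\sigma$. So the regret is at least $\sigma T/2$.

*The competitor.* Play each probe $O(\sigma^{-2}\log T)$ times, which identifies $j$ with probability $1-1/T$. Then play optimally for the decoded value. The regret is $O(k\sigma^{-1}\log T)$. Since $k=O(\log T)$, the theorem follows. ∎

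## Appendix A: Auxiliary Lemma

The eigenvalue bounds used by Raghavan et al. (2018) apply only after about $1/\rho^2$ rounds, which is too late here. We use the small-ball method of Koltchinskii and Mendelson (2015) instead.

**Lemma 14.** There are absolute constants $c_1,c_2>0$ such that the following hold for every $v\in\mathbb R^d$.

(a) For every unit vector $u$, $\Pr\big[|u^\top x(v,X)|\le c_2\rho/\sqrt L\big]\le1/4$.

(b) The Gram matrix of $n\ge L$ independent copies of $x(v,X)$ is at least $(c_1n\rho^2/L)\,I$ with probability at least $1/2$.

*Proof.* (a) It suffices to show that $u^\top x(v,X)$ has density $O(\sqrt L/\rho)$. If $v=0$, the choice ignores the perturbations and this is clear. Otherwise put $\hat v=v/\|v\|$. Condition on the means, on the identity $a$ of the chosen action, and on all other perturbations.

Then $\varepsilon_a/\rho$ is a standard Gaussian conditioned on $\hat v^\top\varepsilon_a/\rho>\tau$, for some threshold $\tau$. Its component along $\hat v$ has density at most $1+\tau_+$. Its orthogonal component is an independent standard Gaussian. One of the two corresponding components of $u$ has norm at least $1/\sqrt2$. So the conditional density of $u^\top x_a$ is at most $\sqrt2(1+\tau_+)/\rho$. Finally, $\tau\le\max_{a'}\hat v^\top\varepsilon_{a'}/\rho$, and so $\mathbb E\tau_+\le\sqrt{2\log(K+1)}\le\sqrt L$.

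(b) The slabs $\{x:|u^\top x|\le c_2\rho/\sqrt L\}$ have VC dimension $O(d)$. By the VC inequality, the largest deviation of their empirical frequencies from their probabilities has expectation $O(\sqrt{d/n})\le1/8$. So with probability at least $1/2$, every slab misses at least half the sample. This gives (b) with $c_1=c_2^2/2$. ∎

Inequality (8) follows from (a) by taking $u$ to be a top eigenvector of $V$.
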